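# The Price of Multiple Robustness in Causal Inference: A Sharp Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Multiply Robust (MR) estimator of the Average Treatment Effect (ATE) should work whenever one of several propensity score or outcome models is correct. We determine how much it must lose against an oracle that is told the correct model and uses the best estimator for it. The models are arbitrary function classes, which may grow with the sample size, and the covariate distribution is unrestricted. If the oracle has risk $R\ge n^{-1/2}$, we construct an MR estimator with risk $R^{2/3}$ up to logarithmic factors. We show that the exponent $2/3$ cannot be improved, even for one propensity score model and one outcome model. There are also two such models that each admit a $\sqrt n$-consistent estimator, although no doubly robust estimator is uniformly $\sqrt n$-consistent. The loss is only logarithmic when the correct model has the same polynomial rate at all sample sizes. With a known covariate distribution the loss can be larger: not knowing whether two factors act additively or multiplicatively on treatment turns the rate $n^{-1/2}$ into $n^{-1/4}$.

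## 1 | INTRODUCTION

Before the ATE can be estimated from observational data, the analyst has to choose a model for the propensity score (PS) or for the outcome. With neural networks, each architecture and each constraint on the weights gives a different model. The MR estimator of Han and Wang [1, 2] avoids the choice by using all the candidates. For finitely many regular parametric models, it is $\sqrt n$-consistent if one of them is correct, so ignorance of the correct model costs nothing in rate.

Rostami and Saarela [3] proposed MR estimation as a substitute for hyperparameter tuning, arguing that it inherits the convergence rate of the best first-step fit. However, an analyst who knows the correct model can often estimate the ATE much faster than the nuisance function, for example by undersmoothing or by higher-order influence functions [4, 5]. To circumvent tuning at no cost, an MR estimator would have to match this analyst.

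The closest general results measure a model by its approximation error and its local Rademacher complexity. Gu et al. [6] and Gu [7] showed that balancing makes the stochastic error of a black-box class enter quadratically. For the partially linear model, the resulting bounds are sharp for the least favorable classes with given error budgets [7, 8]. Bonvini et al. [9] studied doubly robust inference under additional smoothness conditions. None of these results compares an estimator with the minimax risk of the particular class that is correct. That risk can be far smaller than the Rademacher complexity suggests, and for most nonconvex classes it is unknown. Unions of models have also been studied for linear functionals in Gaussian noise [10].

The goal of this paper is to make that comparison for arbitrary classes. Theorem 3.1 gives an oracle inequality with exponent $2/3$. In particular, an oracle rate $n^{-1/2}$ always yields an MR rate $n^{-1/3}$ up to logarithms. Theorem 3.2 shows that the exponent is optimal and that every polynomial rate, including $n^{-1/2}$, can be lost. Two models suffice, so the conclusion applies to classical double robustness. To our knowledge, neither an oracle inequality of this kind nor a polynomial price for double robustness in this setting was known.

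Section 2 sets up the problem. Section 3 defines the estimator and states the main results. Section 4 treats an example with a known covariate distribution, and Section 5 discusses limitations. The proofs are in the appendix, Section 6.

## 2 | BACKGROUND

We observe $n\ge 10$ independent copies of $O=(W,A,Y)\sim P$, with covariates $W$ in an arbitrary standard Borel space, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. Write $g(W)=\mathbb E[A|W]$ and $Q^a(W)=\mathbb E[Y|A=a,W]$.

### 2.1 | Problem Setup and Assumptions

Under consistency and unconfoundedness, the ATE is
$$\beta=\beta^1-\beta^0,\qquad \beta^a=\mathbb E\,Q^a(W).$$
Fix $\kappa\in(0,1/4]$, and let $\mathcal P$ consist of all laws with $\kappa\le g\le1-\kappa$. A *PS model* and an *outcome model* are, respectively, sets of the form
$$M=\{P\in\mathcal P: g\in\mathcal G\},\qquad M=\{P\in\mathcal P: Q^1\in\mathcal Q^1,\ Q^0\in\mathcal Q^0\}.\tag{1}$$
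The classes are nonempty, with values in $[\kappa,1-\kappa]$ for $\mathcal G$ and in $[0,1]$ for $\mathcal Q^a$. We take them countable only to avoid questions of measurability. They may depend on $n$. A model places no further restriction on the other nuisance function or on the law of $W$.

For a set $M$ of laws, let
$$R_n(M)=\inf_{T}\sup_{P\in M}\mathbb E_P|T(O_1,\dots,O_n)-\beta(P)|,\qquad R_n^+(M)=\max\{R_n(M),n^{-1/2}\}.$$
We are given $K$ PS models and $L$ outcome models, $M_1,\dots,M_{K+L}$. An oracle told that $M_j$ is correct has risk $R_n(M_j)$. Constants $c,C>0$ depend only on $\kappa$ unless stated otherwise.

### 2.2 | Doubly Robust Estimator

We describe the estimation of $\beta^1$ and write $Q=Q^1$. The estimator of $\beta^0$ is obtained by exchanging the arms. Given fits $\hat g$ and $\hat Q$, the Augmented Inverse Probability Weighting (AIPW) estimator [11, 12] averages
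$$\hat Q+A(Y-\hat Q)/\hat g$$
over an independent sample. Its bias is $\mathbb E[(g/\hat g-1)(Q-\hat Q)]$. If only one model is correct, this is of first order in the error of the corresponding fit.

## 3 | MULTIPLY ROBUST ESTIMATOR

For a class $\mathcal F$, let $H(\alpha,\mathcal F)$ be the logarithm of the largest number of its members that are pairwise more than $\alpha$ apart in the maximum norm on some $n$ points. Call a number $\Delta\in\{1,\frac12,\frac14,\dots\}$ with $\Delta\ge\sqrt{\log n/n}$ a *level*. Let $\Delta(\mathcal F)$ be the smallest level such that
$$H(\alpha,\mathcal F)\le \frac{n}{\log^2n}\max\Big\{\Delta,\frac{\Delta^2}{\alpha^2}\Big\}\quad\text{for all }\alpha\ge\Delta.\tag{2}$$
This condition holds at $\Delta=1$ and is preserved when $\Delta$ increases.

Split the data into three folds of size $\lfloor n/3\rfloor$, with averages $\hat{\mathbb E}_1,\hat{\mathbb E}_2,\hat{\mathbb E}_3$. Fix a level $\Delta$ and put $\varepsilon=\Delta+\log(K+L)/n$. Let $\mathcal G_\Delta$ be the union of the PS classes satisfying (2), and let $\mathcal Q_\Delta$ be the union of the classes $\mathcal Q^1$ satisfying (2). Add the constant function $1/2$ to both.

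In the first step, choose $\hat g\in\mathcal G_\Delta$ and $\hat Q\in\mathcal Q_\Delta$ to minimize $\hat{\mathbb E}_1(A-\hat g)^2$ and $\hat{\mathbb E}_1A(Y-\hat Q)^2$ to within $1/n$.

In the second step, choose vectors $b$ and $w$, indexed by the third fold and with entries in $[-1/\kappa,1/\kappa]$, such that
$$\big|\hat{\mathbb E}_3[hb]-\hat{\mathbb E}_2[hA(Y-\hat Q)/\hat g]\big|\le C_1(\hat{\mathbb E}_3h^2+\varepsilon)\quad\text{for all } h\in\mathcal G_\Delta/\hat g-1,\tag{3}$$
$$\big|\hat{\mathbb E}_3[h\{A(1/\hat g+w)-1\}]\big|\le C_1(\hat{\mathbb E}_3h^2+\varepsilon)\quad\text{for all } h\in\mathcal Q_\Delta-\hat Q.\tag{4}$$
In each case take the solution of least Euclidean norm, or zero if there is no solution. Set
$$\hat\beta^1_\Delta=\hat{\mathbb E}_3\big[\hat Q+b+A(1/\hat g+w)(Y-\hat Q-b)\big].$$

Finally, intersect the intervals $\hat\beta_\Delta^1\pm C_2\varepsilon$ in decreasing order of $\Delta$, stopping before the intersection becomes empty. Let $\hat\beta^1$ be its midpoint, clipped to $[0,1]$, and put $\hat\beta_{MR}=\hat\beta^1-\hat\beta^0$. The constants $C_1,C_2$ depend only on $\kappa$.

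The corrections (3) and (4) are adapted from Wang and Shah [13], Hirshberg and Wager [14] and Gu [7]. The last step is Lepski's method [15]. The least-norm choice makes the unnecessary correction vanish, so we need not know which type of model is correct.

In the following lemmas, $\mathcal F$ is the class $\mathcal G$ or $\mathcal Q^1$ of a model $M$.

**Lemma 1.** If $M$ is one of the candidates and $P\in M$, then
$$\mathbb E_P|\hat\beta^1-\beta^1|\le C\{\Delta(\mathcal F)+\log(K+L)/n\}.$$

It remains to bound $\Delta(\mathcal F)$ by the oracle risk. An *$\alpha$-cube of dimension $d$* in $\mathcal F$ consists of $d$ points $x_i$ and numbers $c_i^\pm$ in the permitted range of values, with two properties. First, $c_i^+-c_i^-\ge\alpha$. Second, for every sign vector $\sigma$, some $f\in\mathcal F$ has $\max_i|f(x_i)-c_i^{\sigma_i}|\le n^{-3}$. Let $d(\alpha)$ be the largest such dimension not exceeding $n$.

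**Lemma 2.** If $\mathcal F$ has an $\alpha$-cube of dimension $d+1$ and $1\le d\le m\le n$, then $\alpha d\le Cm R_m^+(M)\log^2n$.

**Lemma 3.** For $\alpha\ge1/n$, we have $H(2\alpha,\mathcal F)\le C\{d(\alpha)+1\}\log^2n$.

Lemma 2 is a scale-sensitive form of the lower bound of Zeng et al. [16] for discrete covariates, and uses moment matching as in [16, 17]. The dimension $d(\alpha)$ is a gapped Natarajan dimension [18, 19]. Lemma 3 is known in essence [19, 20], and we include a short proof.

**Theorem 3.1.** For any models of the form (1), every $j$ and every $P\in M_j$,
$$\mathbb E_P|\hat\beta_{MR}-\beta|\le C\Big\{R_n^+(M_j)^{2/3}\log^4n+\frac{\log(K+L)}n\Big\}.\tag{5}$$
If $R_m(M_j)\le C_0m^{-r}$ for all $m\le n$, where $0<r\le1/2$, the same estimator satisfies
$$\mathbb E_P|\hat\beta_{MR}-\beta|\le C'\Big\{n^{-r}\log^4n+\frac{\log(K+L)}n\Big\},\tag{6}$$
with $C'$ depending only on $\kappa$, $C_0$ and $r$.

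*Proof.* Lemma 2 with $m=n$ and Lemma 3 give
$$H(\alpha,\mathcal F)\le CnR_n^+(M_j)\alpha^{-1}\log^4 n,\qquad 2/n\le\alpha\le 1.$$
Since $\max\{\Delta,\Delta^2/\alpha^2\}\ge\Delta^{3/2}/\alpha$, condition (2) holds once $\Delta^{3/2}\ge CR_n^+(M_j)\log^6n$. Lemma 1, applied to each arm, gives (5).

For (6), apply Lemma 2 with $m=d=d(\alpha)-1$ when this is positive. It yields $d(\alpha)\le1+(C'\alpha^{-1}\log^2n)^{1/r}$. Since $1/r\ge 2$, Lemma 3 gives
$$H(\alpha,\mathcal F)\le C'\alpha^{-2}\Delta^{2-1/r}(\log n)^{2+2/r},\qquad \alpha\ge\Delta.$$
Thus (2) holds once $\Delta\ge C'n^{-r}(\log n)^{2+4r}$. □

Both bounds depend on the complexity of the correct model only. The other candidates enter through the logarithm of their number. The next theorem shows that the loss in (5) belongs to the problem itself.

**Theorem 3.2.** Fix any one of the three kinds of pair: two PS models, two outcome models, or one of each.

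(a) For every $\gamma>2/3$ there are $r\in(0,1/2)$ and $c,C>0$ such that, for all large $n$, some pair $M_+,M_-$ of that kind satisfies
$$R_n(M_\pm)\le Cn^{-r},\qquad R_n(M_+\cup M_-)\ge cn^{-\gamma r}.$$
Hence no procedure satisfies (5) with an exponent larger than $2/3$, whatever the power of the logarithm.

(b) For every $r\in(0,1/2]$ there are $r'<r$ and $c,C>0$ such that, for all large $n$, some pair of that kind satisfies
$$R_n(M_\pm)\le Cn^{-r},\qquad R_n(M_+\cup M_-)\ge cn^{-r'}.$$

*Remark 1.* The exponent has a simple explanation. Consider a model with $d$ parameters that move the nuisance function by $\delta$. In the favorable case, an oracle predicts without bias at all but about $d$ sample points, and its error is $\delta d/n$. If $\delta^2\approx d/n$, the parameters cannot be learned accurately, and balancing leaves an error $\delta^2$. The two errors are then $\delta^3$ and $\delta^2$.

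In the proof of Theorem 3.2, each model carries a very faint signal that makes unbiased prediction possible. The signal can be read to first order only, and to that order the other model can imitate it.

## 4 | APPLICATION: ADDITIVE OR MULTIPLICATIVE TREATMENT ASSIGNMENT

The models of Theorem 3.2 are artificial. If the covariate distribution is known, a polynomial loss already occurs for a familiar choice of link function.

Let $W=(i,j)$ be uniform on $\{1,\dots,d\}^2$, with $d=2000n$. Consider row and column effects with $\sum_iu_i=\sum_jv_j=0$ and $|u_i|,|v_j|\le n^{-1/8}$. Let $M_{\rm add}$ and $M_{\rm mult}$ consist of the laws with this covariate distribution, arbitrary outcomes in $[0,1]$ and, respectively,
$$g(i,j)=\frac{1+u_i+v_j}{2},\qquad g(i,j)=\frac{(1+u_i)(1+v_j)}2 .$$

**Theorem 4.1.** For all large $n$, both $R_n(M_{\rm add})$ and $R_n(M_{\rm mult})$ are at most $Cn^{-1/2}$, while
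$$cn^{-1/4}\le R_n(M_{\rm add}\cup M_{\rm mult})\le Cn^{-1/4}.$$

Since $n^{-1/4}$ is of larger order than $n^{-1/3}\log^4n$, Theorem 3.1 does not extend to models that restrict the law of $W$.

## 5 | DISCUSSION

Combining all candidate models always retains the two-thirds power of the oracle accuracy, up to the logarithmic terms in (5), and no larger power can be guaranteed. For a fixed class, such as a fixed set of neural networks, a polynomial oracle rate is retained up to logarithms by (6). For classes chosen according to the sample size, knowledge of the correct model can be worth a power of $n$.

Several limitations remain. The exponent $2/3$ is sharp for the inequality over all models, but in Theorem 3.2(a) the exponent $r$ becomes small as $\gamma$ approaches $2/3$. We have not determined the worst loss at each fixed $r$. At $r=1/2$, the worst-case MR rate lies between $n^{-1/2+c}$, for a small $c>0$, and $n^{-1/3}\log^4n$. Our estimator uses packing numbers and optimization over the classes, and is not claimed to be computationally efficient. We assume that one model is exactly correct, and we do not derive a limiting distribution.

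## 6 | APPENDIX

### 6.1 | Proof of Lemma 1

Fix a level $\Delta$. We may assume $\varepsilon\le1$, since all the estimators are bounded. We first prove a standard offset inequality; compare [21].

**Lemma 4.** Let $\mathcal F$ be $\mathcal G_\Delta$ or $\mathcal Q_\Delta$, and fix $f_0\in\mathcal F$. Suppose that $\phi(\cdot,O)$ is $\Lambda$-Lipschitz on $[-1,1]$ and $\phi(0,O)=0$. Write $\phi_h=\phi(h(W),O)$. For each fold $j$, with probability at least $1-2n^{-2}$,
$$|(\hat{\mathbb E}_j-\mathbb E)\phi_h|\le\tfrac\kappa2\,\mathbb Eh^2+C_\Lambda\varepsilon\quad\text{for all }h\in\mathcal F-f_0.$$

*Proof.* Let
$$S=\sup_h\big\{|(\hat{\mathbb E}_j-\mathbb E)\phi_h|-\hat{\mathbb E}_jh^2-\mathbb Eh^2\big\}.$$
Introduce an independent copy of the fold. The sum of the two empirical squared norms is invariant under swaps between the samples. Symmetrization therefore gives
$$\mathbb ES\le2\,\mathbb E\sup_h\big\{|\hat{\mathbb E}_j\sigma\phi_h|-\hat{\mathbb E}_jh^2\big\},$$
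with independent random signs $\sigma$.

Condition on the fold, and let $Z(s)$ be the supremum of $|\hat{\mathbb E}_j\sigma\phi_h|$ over $\hat{\mathbb E}_jh^2\le s^2$. The packing number of a union is at most the sum of the packing numbers. Thus (2) gives $1+H(\alpha,\mathcal F)\le Cn\varepsilon+n\varepsilon^2/(\alpha\log n)^2$ for $\alpha\ge\varepsilon$. For $\sqrt\varepsilon\le s\le2$, Dudley's bound yields
$$\mathbb E_\sigma Z(s)\le C_\Lambda\Big\{\varepsilon+\int_\varepsilon^s\sqrt{\frac{1+H(\alpha,\mathcal F)}n}\,d\alpha\Big\}\le C_\Lambda s\sqrt\varepsilon.$$

Since $\varepsilon\ge\sqrt{\log n/n}$, bounded differences gives $Z(s)\le C_\Lambda s\sqrt\varepsilon$ for all dyadic $s$ in this range, with probability at least $1-1/n$. On that event, $|\hat{\mathbb E}_j\sigma\phi_h|\le\hat{\mathbb E}_jh^2+C_\Lambda\varepsilon$ for all $h$. Hence $\mathbb ES\le C_\Lambda\varepsilon$. A second use of bounded differences gives $S\le C_\Lambda\varepsilon$ with probability at least $1-n^{-2}$.

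Applied to $3h^2$, this conclusion gives $\hat{\mathbb E}_jh^2\le2\mathbb Eh^2+C\varepsilon$. Applying it also to $6\phi/\kappa$ proves the lemma. □

We use Lemma 4 a bounded number of times, conditionally on the first fold when $j>1$. All statements below hold together with probability at least $1-Cn^{-2}$. Taking $\phi_h=h^2$ shows that $\mathbb Eh^2+\varepsilon$ and $\hat{\mathbb E}_3h^2+\varepsilon$ are comparable, uniformly over the functions in (3) and (4). Choose $C_1$ larger than the constants obtained from these applications.

*Suppose $Q\in\mathcal Q_\Delta$.* The excess loss $Ah^2-2A(Y-Q)h$ has mean at least $\kappa\mathbb Eh^2$. At $h=\hat Q-Q$, its first-fold average is at most $1/n$. Lemma 4 therefore gives $\mathbb E(\hat Q-Q)^2\le C\varepsilon$.

By Cauchy–Schwarz, $|\mathbb E[hA(Y-\hat Q)/\hat g]|\le C(\mathbb Eh^2+\varepsilon)$ for every $h$. By Lemma 4, the zero vector satisfies (3), so $b=0$. Since $\mathbb E[h(A/g-1)]=0$, the vector $1/g-1/\hat g$ satisfies (4). Hence so does the chosen $w$. Now
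$$\hat\beta_\Delta^1-\hat{\mathbb E}_3Q=\hat{\mathbb E}_3[(Q-\hat Q)\{A(1/\hat g+w)-1\}]+\hat{\mathbb E}_3[A(1/\hat g+w)(Y-Q)].$$
The first term is $O(\varepsilon)$ by (4). The second is $O(\varepsilon)$ by Hoeffding's inequality, because $w$ does not use the third-fold outcomes.

*Suppose $g\in\mathcal G_\Delta$.* The same arguments give $\mathbb E(\hat g-g)^2\le C\varepsilon$ and $w=0$. The function $b^*=g(Q-\hat Q)/\hat g$ satisfies (3), since the two averages there have the same population value. Hence the chosen $b$ also satisfies (3).

The vector $b$ uses only the first two folds and the third-fold covariates. Put $h_0=g/\hat g-1$. Given those data, the estimator with $w$ set to zero has mean
$$\hat{\mathbb E}_3Q+\hat{\mathbb E}_3[h_0(Q-\hat Q-b)]=\hat{\mathbb E}_3Q+\hat{\mathbb E}_3[h_0(b^*-b)]-\hat{\mathbb E}_3[h_0^2(Q-\hat Q)].$$
The last two terms are $O(\varepsilon)$, by (3) and $\hat{\mathbb E}_3h_0^2\le C\varepsilon$. The deviation from this conditional mean is $O(\varepsilon)$ by Hoeffding's inequality.

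In both cases $|\hat{\mathbb E}_3Q-\beta^1|\le C\varepsilon$, so $|\hat\beta^1_\Delta-\beta^1|\le C_2\varepsilon$ for a suitable $C_2$. With probability at least $1-C/n$, the intervals at all levels $\Delta\ge\Delta(\mathcal F)$ therefore contain $\beta^1$. The final intersection then lies inside the interval at level $\Delta(\mathcal F)$. □

### 6.2 | Proof of Lemma 2

Write $R=R_m^+(M)$, and take an ATE estimator with risk at most $2R$ on $M$. We first turn it into an estimator $T\in[0,1]$ of $\beta^1$ that ignores control outcomes. For a PS model, replace those outcomes by zero. For an outcome model, replace them by $Q_*(W)$ for a fixed $Q_*\in\mathcal Q^0$, and add the sample mean of $Q_*(W)$ to the estimate. After clipping, the risk is at most $3R$.

Let $x_0,\dots,x_d$ be the points of the cube. Consider laws on these points with binary outcomes, for which the modeled function takes exactly one of the values $c_i^\pm$ at each $x_i$. Moving that function by $n^{-3}$ changes the risk by at most $(m+1)n^{-3}$. Thus $T$ has risk at most $4R$ on these laws.

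Fix $g(x_0)$ and $Q(x_0)$. Observe independent Poisson numbers of units, with mean $4m$ at $x_0$ and mean $\lambda_i\in[0,1]$ at $x_i$. The total number $\nu$ has mean $\Lambda\in[4m,5m]$. If $\nu\ge m$, let $T'$ be $\nu$ times the value of $T$ on a random ordered subsample of size $m$. Otherwise let $T'=0$. Chebyshev's inequality gives $m\Pr(\nu<m)\le1$, so
$$|\mathbb ET'-\Lambda\beta^1|\le21mR,\qquad \Lambda\beta^1=4mQ(x_0)+\sum_{i\ge1}\lambda_iQ(x_i).\tag{7}$$

Put $J=\lceil3\log_2n\rceil$. Markov's inequality states that $|p'(0)|\le2J^2\sup_{[0,1]}|p|$ for polynomials of degree at most $J$. By Hahn–Banach, there is a signed measure $\omega$ on $[0,1]$, of total variation at most $2J^2$, with $\int p\,d\omega=p'(0)$ for these polynomials.

At $x_i$, define pairs $g^\pm$ and $Q^\pm$ by giving the modeled function the values $c_i^\pm$ and the other function the values $\frac12\pm\frac14$. Define a signed measure on the parameters $(\lambda,g,Q)$ at $x_i$ by
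$$\Omega_i=\omega\otimes\sum_{\sigma,\sigma'=\pm1}\frac{\sigma\sigma'}{g^\sigma}\,\delta_{(g^\sigma,Q^{\sigma'})}.$$
It has mass zero and total variation at most $V=8J^2/\kappa$. Hence $2\Omega_i/V=\pi_i^+-\pi_i^-$ for two probability measures on the permitted parameters. Moreover,
$$\int\lambda Q\,d\Omega_i=(Q^+-Q^-)(1/g^+-1/g^-)\le-\alpha/2.$$
The means of $\Lambda\beta^1$ under $\bigotimes_i\pi_i^+$ and $\bigotimes_i\pi_i^-$ thus differ by at least $\alpha d/V$.

To compare the means of $T'$, change one factor of the prior at a time. Let $F_{g,Q}(\lambda)$ be the mean of $T'$ as a function of the parameters at $x_i$, with those at the other points integrated out. Given $l$ units at $x_i$, this mean is at most $l+5m$. Therefore $F_{g,Q}$ is entire and bounded by $Cm$ on $|\lambda|\le2$. Cauchy's estimate gives
$$\Big|\int F_{g,Q}\,d\omega-F'_{g,Q}(0)\Big|\le CJ^2m2^{-J}.$$

The derivative at zero involves at most one unit at $x_i$. It thus has the form $a_0+a_1g+a_2gQ$, with coefficients independent of $(g,Q)$, and the signed sum in $\Omega_i$ annihilates it. The two means of $T'$ consequently differ by at most $Cdm2^{-J}\le C$. By (7), $\alpha d/V\le42mR+C$. Since $mR\ge1$, the lemma follows. □

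### 6.3 | Proof of Lemma 3

We use the counting argument of Alon et al. [20]. Take a $2\alpha$-separated family on $n$ points, and round its values to a grid in the permitted range with mesh at most $n^{-3}$ and at most $2n^3$ elements. The rounded family is $\alpha$-separated. There are at most $G=4n^7$ triples consisting of a point and two grid values at least $\alpha$ apart. We count the cubes that the rounded family realizes exactly, including the empty cube.

Divide a family of size $2Gq$ into pairs. Each pair is separated by some triple, so one triple separates at least $q$ pairs. Their lower and upper members form two subfamilies of size $q$, each constant at that point. Every cube of either subfamily is a cube of the whole family. Every cube common to both gives one more, by adjoining the triple. By induction, a family of size at least $(2G)^l$ has at least $2^l$ cubes.

There are at most $(G+1)^{d(\alpha)}$ cubes in total. Hence
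$$H(2\alpha,\mathcal F)\le\{1+d(\alpha)\log_2(G+1)\}\log(2G).\qquad\square$$

### 6.4 | Proof of Theorem 3.2

Fix an integer $k\ge7$, and let $s$ be a large power of two. In this subsection, constants may depend on $k$. Set
$$\delta=s^{-k},\quad X=s^{4k},\quad B=X^{6(k+5)},\quad\rho=B^{-1/3},\quad \lambda=\delta^2/s^2,\quad N=\lambda X,$$
and $J=24k(k+5)+1$. Then $N\delta^2=s^{-2}$ and $Bs^{-J}=1/s$.

Let $\mathcal X$ be the vector space over $\mathbb F_2$ with $X$ elements. Order it by a bijection $\xi:\mathcal X\to\{1/X,2/X,\dots,1\}$. A *signed character* is a function $\chi(x)=\pm(-1)^{u\cdot x}$ with $u\in\mathcal X$.

The covariate space consists of $B$ copies of $\mathcal X$, called blocks, and one further point $*$. Consider the functions that equal $1/2$ at $*$ and equal $1/2+f$ on each block, where
$$f(x)=f_{t,\chi,z}(x)=\delta t\,\chi(x)\exp\big[\rho\{z_1\xi(x)+z_2\xi(x)^2\}\big].\tag{8}$$
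The integer $t\in\{1,\dots,J\}$, the signed character $\chi$ and the rational vector $z\in[0,6]^2$ are chosen separately in each block. For large $s$, these functions take values in $[1/4,3/4]$.

For $j\in\{1,2\}$, form a class by requiring, in every block,
$$z_j=t^{2-4k}\psi(t).\tag{9}$$
With $\psi(t)=(1-4\delta^2t^2)^{-1}$, use this class as $\mathcal G$. With $\psi(t)=1$, use it as $\mathcal Q^1$, and take $\mathcal Q^0=\{0\}$. This defines two PS models and two outcome models.

**Lemma 5.** For large $s$, each of the four models satisfies $R_n(M)\le C(n^{-1/2}+B\delta s^4/n)$.

*Proof.* **Short cycles.** Call a set of $2k$ distinct elements of $\mathcal X$ with sum zero a *cycle*. We claim that a cycle-free set $S$ has at most $D=2k^2s^4$ elements. The argument is of the kind used by Ruzsa [22].

The number $E_q$ of $q$-tuples from $S$ with sum zero is the $q$th moment of $\sum_{x\in S}(-1)^{u\cdot x}$ for uniform $u$. The term $u=0$ gives $E_{2k}\ge|S|^{2k}/X$. If $S$ is cycle-free, each such $2k$-tuple has two equal entries, so
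$$E_{2k}\le2k^2|S|E_{2k-2}\le2k^2|S|E_{2k}^{1-1/k}.$$
Together these give $|S|\le2k^2X^{1/k}=D$.

Now let $S\subseteq\mathcal X$ be arbitrary. Call $x\in\mathcal X$ *good* if $S\setminus\{x\}$ contains disjoint sets $\Gamma_0,\dots,\Gamma_4$ such that:

- $\Gamma_0\cup\{x\}$ and $\Gamma_1,\dots,\Gamma_4$ are cycles;
- $\Gamma_1$ lies entirely below $\Gamma_2$, which lies entirely below $\Gamma_3$.

Call $x$ *bad* otherwise. This property does not depend on whether $x\in S$.

At most $6D$ points of $S$ are bad. Indeed, suppose that $|S|>6D$ and that $x$ lies in a cycle within $S$. Remove this cycle, and split the remainder into four consecutive groups of more than $D$ points. Each group contains a cycle, so $x$ is good. The bad points of $S$ thus form a cycle-free set.

**Nearly unbiased prediction.** Suppose we have independent variables $V_y\in[-\frac12,\frac12]$ with means $f(y)$, for $y\in S$. For a good $x$, select the sets $\Gamma_i$ by a fixed rule and put $\Pi_i=\prod_{y\in \Gamma_i}V_y$. Choose $a_1,a_2,a_3$ such that
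$$\sum_{i=1}^3a_i\sum_{y\in \Gamma_i}\xi(y)^l=\mathbf 1\{l=j\},\qquad l=0,1,2.$$
This system is nonsingular. Otherwise, a nonzero polynomial of degree at most two would sum to zero on each of $\Gamma_1,\Gamma_2,\Gamma_3$, and would have roots in three disjoint intervals. The determinant is an integer multiple of $X^{-3}$, so $|a_i|\le CX^3$.

Define
$$Z=\rho^{-1}\delta^{2-4k}\sum_{i=1}^3a_i\Pi_i,\qquad U_x=Z\Pi_0,\qquad U'_x=Z\Pi_4.$$
The product of $\chi$ over a cycle is one. Expanding the exponential in (8) and using (9), we get
$$\mathbb EZ=\delta^{2-2k}t^{2k}\{z_j+O(X^3\rho)\}=(\delta t)^{2-2k}\{\psi(t)+O(X^3\rho)\}.$$
Also $\mathbb E\Pi_0=(\delta t)^{2k-1}\chi(x)\{1+O(\rho)\}$ and $\mathbb E\Pi_4=(\delta t)^{2k}\{1+O(\rho)\}$. By independence,
$$\mathbb EU_x=\psi(t)f(x)+O(X^3\rho),\qquad\mathbb EU'_x=\psi(t)f(x)^2+O(X^3\rho).\tag{10}$$
Both variables are bounded by $CX^{k+3}/\rho$, and neither uses $V_x$. At bad points and at $*$, set $U_x=U'_x=0$. The bias is then $O(\delta)$ at bad points and zero at $*$.

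**The outcome models.** Condition on the covariates. Let $n_x$ be the number of units at $x$, let $n_{1x}$ be the number treated, and let $\bar Y_x$ be their mean outcome, with $\bar Y_x=0$ if $n_{1x}=0$. In each block use $S=\{y:n_{1y}\ge1\}$ and $V_y=\bar Y_y-\frac12$. Then (10) holds conditionally on the treatments. Put
$$nT=\sum_xn_x\big[\bar Y_x+\mathbf 1\{n_{1x}=0\}(\tfrac12+U_x)\big].$$

We compare $nT$ with $\sum_xn_xQ(x)$. The points with a treated unit contribute a centered error of variance at most $Cn$, because $\mathbb E[n_{1x}^{-1};n_{1x}\ge1]\le2/(\kappa n_x)$.

The remaining error is a sum of independent block terms. For $n_x\ge1$, we have $n_x\Pr(x\notin S)\le C\Pr(x\in S)$. The event that $x$ is bad is independent of $\{x\in S\}$. Thus, within a block,
$$\mathbb E\sum_xn_x\mathbf 1\{x\notin S,\ x\text{ bad}\}\le C\,\mathbb E\#\{x\in S:x\text{ bad}\}\le CD.$$
By (10), each block term has mean $O(\delta D+X^4\rho)=O(\delta s^4)$. Its root mean square is at most $CX^{k+4}/\rho$, since $n_x(1-\kappa)^{n_x/2}$ is bounded. The standard deviation of the sum is therefore at most
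$$C\sqrt B\,X^{k+4}/\rho=CB/X\le CB\delta.$$
Finally, $\sum_xn_xQ(x)$ has mean $n\beta^1$ and variance at most $n$. This proves the bound.

**The PS models.** Again condition on the covariates. Now use $S=\{y:n_y\ge1\}$ and $V_y=n_{1y}/n_y-\frac12$. The odds $o=(1-g)/g$ satisfy
$$o=1+\frac{-4f+8f^2}{1-4f^2}.$$
Hence $\hat o_x=1-4U_x+8U'_x$ has bias $O(X^3\rho)$ at good points and $O(\delta)$ at bad points. It is independent of the treatments and outcomes at $x$. Put
$$nT=\sum_x\bar Y_x\big[n_x+\mathbf 1\{n_{1x}=1\}\hat o_x\big].$$

With $o(x)$ in place of $\hat o_x$, the summands are independent, have variance at most $Cn_x$, and have mean
$$Q(x)\big[n_x\{1-(1-g)^{n_x}\}+n_xg(1-g)^{n_x-1}o\big]=n_xQ(x).$$
The error from using $\hat o_x$ is a sum of independent block terms, each with mean $O(\delta s^4)$ and absolute value at most $CX^{k+4}/\rho$. We conclude as before. For $\beta^0$, exchange the arms and estimate $1/o$ by $1+4U_x+8U'_x$. □

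**Lemma 6.** Let $M_+$ and $M_-$ be any two distinct models among the four. For large $s$ and $n\ge BN$,
$$R_n(M_+\cup M_-)\ge \frac{cB}{ns^2}-Cn^{-1/2}.$$

*Proof.* **Two priors.** Lagrange interpolation gives weights $\omega_0,\omega_1$ on $\{1,\dots,J\}$ such that
$$\sum_i\omega_0(i)p(i)=p(0),\qquad\sum_i\omega_1(i)p(i)=p'(0)$$
for polynomials of degree less than $J$. Put
$$\Omega(t,t',\ell)=\omega_1(t)\omega_1(t')\omega_0(\ell),\qquad\pi_\pm=\frac{|\Omega|\pm\Omega/2}{\|\Omega\|_1}.$$
Since $\Omega$ sums to zero, $\pi_\pm$ are probability distributions. Their ratio is $3$ or $1/3$ on their common support.

Independently in each block, draw $(t,t',\ell)$ from $\pi_\pm$ and a uniform signed character $\chi$. Set
$$g=\tfrac12+f_{t,\chi,z},\qquad Q=\tfrac12+f_{t',\chi,z'}.$$
By (9), each of the two models prescribes one coordinate of $(z,z')\in\mathbb R^4$, and these two coordinates are different. Call the prescribed values $\zeta_+$ and $\zeta_-$. They lie in $(0,2]$.

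Under the prior $\pm$, set the coordinate of $M_\pm$ to $\zeta_\pm$, the coordinate of $M_\mp$ to $\zeta_\mp\pi_\mp/\pi_\pm$, and the other two to zero. The model $M_\pm$ is then correct. The resulting vectors $\mathbf z_\pm\in[0,6]^4$ satisfy
$$\pi_+\mathbf z_+=\pi_-\mathbf z_-\quad\text{at every }(t,t',\ell).\tag{11}$$

Make each point of the block *active* independently with probability $1/\ell$. At an active point observe a Poisson number of units with mean $\ell\lambda/g(x)$, and at an inactive point observe none. Treated outcomes are binary and control outcomes are zero. At an active point, the counts of $(A,Y)=(1,1),(1,0),(0,0)$ are thus independent Poisson variables with mean vector $\ell\lambda v$, where
$$v=\big(Q,\ 1-Q,\ (1-g)/g\big).$$
At $*$, use a Poisson number of units with mean $4n$ and $g=Q=\frac12$. The total intensity $\Lambda$ lies in $[4n,Cn]$. Dividing the intensities by $\Lambda$ defines a random law in $M_\pm$.

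**The targets differ.** We have $\Lambda\beta=2n+\sum_{i=1}^B\theta_i$, where $\theta_i\le CN$ is the sum of $\ell\lambda Q/g$ over the active points of block $i$. Given $(t,t',\ell)$, its mean is
$$N\,\frac{1-4\delta^2tt'}{1-4\delta^2t^2}+O(N\rho)=N(1+4\delta^2t^2-4\delta^2tt')+O(N\delta^4).$$
Summation against $\Omega$ gives $-4N\delta^2+O(N\delta^4)$. The two prior means of $\Lambda\beta$ therefore differ by at least $cB/s^2$. Under either prior, its standard deviation is at most $CN\sqrt B=o(B/s^2)$.

**The data are indistinguishable when $\mathbf z=0$.** For this step, set $z=z'=0$ under both priors. The law of the counts in one block is
$$\mathsf K(t,t',\ell)=\mathbb E_\chi\bigotimes_{x\in\mathcal X}\mathsf L_x,\qquad \mathsf L_x=\mathsf e_0+\ell^{-1}\{\mathrm{Poi}(\ell\lambda v)-\mathsf e_0\},$$
where $\mathsf e_0$ is the point mass at zero counts, and
$$v=\Big(\tfrac12+\delta t'\chi(x),\ \tfrac12-\delta t'\chi(x),\ \frac{1-2\delta t\chi(x)}{1+2\delta t\chi(x)}\Big).$$

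These formulas extend holomorphically, with values in $\ell_1$, to complex $|t|,|t'|,|\ell|\le s$. The singularity at $\ell=0$ is removable. Let $\mathsf e_i$ be the point mass at a single unit of type $i$. On this polydisc,
$$\mathsf L_x=\mathsf e_0+\lambda\sum_{i=1}^3v_i(\mathsf e_i-\mathsf e_0)+O(|\ell|\lambda^2)\quad\text{in }\ell_1.\tag{12}$$
We have $\operatorname{Re}v_i\ge1/4$ and $|\operatorname{Im}v_i|\le Cs\delta$. It follows that
$$|v_i|\le\operatorname{Re}v_i+Cs^2\delta^2,\qquad \Big|1-\lambda\sum_i v_i\Big|\le1-\lambda\sum_i\operatorname{Re}v_i+C\lambda^2.$$
Hence $\|\mathsf L_x\|_1\le1+C\lambda(s^2\delta^2+s\lambda)\le1+C/X$, and so $\|\mathsf K\|_1\le C$.

By Cauchy's estimate, each Taylor coefficient of $\mathsf K$ of total degree $q$ has norm at most $Cs^{-q}$. Summation against $\Omega$ annihilates every monomial whose three exponents are less than $J$, except $tt'$.

The coefficient of $tt'$ is zero. Indeed, at $\ell=0$ the expression (12) is a function of $t$ plus a function of $t'$. The two derivatives must therefore fall on different points $x\ne y$, and each such term carries the factor $\mathbb E\chi(x)\chi(y)=0$. The block mixtures $p^0_\pm=\sum\pi_\pm\mathsf K$ thus satisfy
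$$\|p_+^0-p_-^0\|_1\le Cs^{-J}.\tag{13}$$

**Restoring $\mathbf z$.** Let $p_\pm$ be the actual block mixtures. Fix a count vector $y$ with at most $X$ units, and condition on $(t,t',\ell,\chi)$ and the active set. The Poisson log likelihood has first and second derivatives of order $O(X)$ in $\rho\mathbf z$. The likelihood ratio relative to $\mathbf z=0$ is therefore
$$1+\rho\langle\mathbf z,\mathsf S\rangle+O(\rho^2X^2),$$
where $\mathsf S=O(X)$ does not depend on $\mathbf z$.

By (11), the linear terms cancel exactly in the difference of the two mixtures. Since $\rho X\to0$,
$$|p_+(y)-p_-(y)|\le|p_+^0(y)-p_-^0(y)|+C\rho^2X^2\{p_+(y)+p_-(y)\}.$$
The number of units in a block is dominated by a Poisson variable of mean $CN=o(X)$, so it exceeds $X$ with probability at most $e^{-X}$. Using (13) and $|p_+-p_-|\le p_++p_-$, we obtain
$$\sum_y\frac{(p_+-p_-)^2}{p_++p_-}\le C\big(s^{-J}+\rho^4X^4+e^{-X}\big)=o(1/B).$$
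The left side bounds the squared Hellinger distance, which is subadditive over independent blocks. The total variation distance between the two laws of all the data therefore tends to zero.

**Conclusion.** Suppose that $T\in[-1,1]$ has risk $R$ on $M_+\cup M_-$. Form $T'$ as in Section 6.2, using a subsample of size $n$. Then
$$\mathbb E|T'-\Lambda\beta|\le \Lambda R+\sqrt\Lambda+\Lambda\Pr(\nu<n)\le C(nR+\sqrt n).$$
If this were less than a small constant times $B/s^2$, comparing $T'$ with the midpoint of the two prior means would distinguish the priors with both error probabilities below $1/4$. This is impossible for large $s$. □

We now choose $s$. The numbers $B$, $N$ and $\delta$ are fixed powers of $s$, so restricting $s$ to powers of two affects only constants.

For (a), take $k$ with $2k/(3k-6)\le\gamma$, and take the largest $s$ with $BN\le n$. Lemmas 5 and 6 give
$$R_n(M_\pm)\le C\delta s^4/N=Cs^{-(3k-6)},\qquad R_n(M_+\cup M_-)\ge c/(Ns^2)=cs^{-2k}.$$
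The claim follows with $r=(3k-6)/\{24k(k+5)+2k-2\}$.

For (b), take $k$ so large that this last ratio is less than the given $r$, and take the largest $s$ with $B\delta s^4\le n^{1-r}$. Then $n\ge BN$ for large $n$. The lemmas give $R_n(M_\pm)\le Cn^{-r}$ and $R_n(M_+\cup M_-)\ge cs^{k-6}n^{-r}$. Here $k\ge7$, and $s$ is of the order of a positive power of $n$. □

### 6.5 | Proof of Theorem 4.1

**Upper bounds.** Use four folds of size $m=\lfloor n/4\rfloor$. In each of the first three, estimate $u_i$ by $d$ times the average of $(2A-1)\mathbf 1\{\text{row}=i\}$, and estimate $v_j$ likewise. Under either model, these estimators are unbiased and have bounded second moments. For any vector $a$,
$$\operatorname{Var}\Big(\frac1d\sum_ia_i\hat u_i\Big)\le\frac1{md}\sum_ia_i^2,\tag{14}$$
and the same holds for $\hat v$.

Take the cubic Taylor polynomial of $1/g$ in $(u_i,v_j)$. Replace the factors of each monomial by estimates from different folds, as in higher-order estimation [4, 5]. The resulting weights satisfy $\mathbb E\hat w(i,j)=1/g(i,j)+O(n^{-1/2})$ and $\mathbb E\hat w(i,j)^2\le C$. Estimate $\beta^1$ by the fourth-fold average of $\hat wAY$.

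Given the first three folds, the variance of this average has expectation $O(1/n)$. Its conditional mean is $d^{-2}\sum_{i,j}\hat w\,gQ$. This has variance $O(1/n)$, by (14) and the Efron–Stein inequality over the three folds, applied to each monomial. The control arm is treated in the same way. Under the other model, the variance bounds still hold and the bias is $O(\max|u_iv_j|)+O(n^{-1/2})=O(n^{-1/4})$. This proves all the upper bounds.

**Lower bound.** Pair the rows, and pair the columns, into $d'=1000n$ pairs each. Give the two members of each pair opposite effects $\pm\eta$, with an independent random orientation. Here $\eta=c_0n^{-1/8}$ for a small constant $c_0$. Write $\sigma,\sigma'$ for the row and column signs of a cell. Under model $\theta\in\{0,1\}$, put
$$g=\tfrac12(1+\eta\sigma+\eta\sigma'+\theta\eta^2\sigma\sigma'),\qquad Q^1=\frac12+\frac{\sigma\sigma'}{8g},\qquad Q^0=0,$$
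with binary outcomes. For every orientation, the ATE has the same value
$$\tfrac12+\tfrac14(2-\theta)\eta^2+O(\eta^3).$$

Condition on the covariates, and regard each observation as an edge between its row pair and its column pair. Relative to the probabilities $(\frac14,\frac14,\frac12)$ for $(A,Y)=(1,1),(1,0),(0,0)$, an edge has likelihood
$$1+(2A-1)(\eta\sigma+\eta\sigma'+\theta\eta^2\sigma\sigma')+\tfrac12A(2Y-1)\sigma\sigma'\ \ge\ \tfrac14 .$$
After averaging over orientations, different components of the graph are independent.

On a tree with $q$ edges, expand the product of these likelihoods into $5^q$ terms. A term survives the averaging only if each vertex sign occurs an even number of times. In a term containing $\theta$, the edges contributing $\sigma\sigma'$ form a nonempty forest, which has at least two vertices of odd degree. Such a term therefore needs two further factors $\eta$. The two mixture likelihoods differ by at most $5^q\eta^4$, and each is at least $4^{-q}$. Their Kullback–Leibler divergence is thus at most $100^q\eta^8$.

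There are at most $4^q$ rooted plane trees with $q$ edges. The expected number of subtrees with $q$ edges in our graph is consequently at most $2d'(4n/d')^q$. The expected total divergence over tree components is at most
$$2d'\eta^8\sum_{q\ge1}(0.4)^q\le Cc_0^8.$$
The probability of any cycle is at most $\sum_{q\ge2}(n/d')^q<10^{-5}$. For small $c_0$, Pinsker's inequality shows that the two mixtures are within total variation distance $1/2$. Their targets differ by $\eta^2/4+O(\eta^3)$, which gives the lower bound $cn^{-1/4}$. □
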